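\documentclass[oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title[The Amari gradient flow by variation of constants]{The gradient flow structure of the stochastic Amari model by variation of constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60H15; Secondary: 92C20}
\keywords{Stochastic neural field; gradient flow; nonlocal Hilbert space; invariant subspace; variation of constants}

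\begin{abstract}
We consider the stochastic Amari equation on a bounded domain, with a Lipschitz gain function and a symmetric nonnegative definite coupling. Kuehn and T\"olle showed that it preserves a nonlocal Hilbert space, and is a gradient flow there, if the additive noise takes its values in that space. We give a short pathwise proof, in which the invariance is read off from the variation of constants formula. No approximation scheme, fixed point theorem, uniqueness argument or It\^o calculus is used. The accompanying moment bound comes with explicit constants, and with one term that is missing from the original statement and cannot be omitted. The proof of invariance also applies to every solution of the equation with a Heaviside gain function.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the neural field equation
\begin{equation}\label{eq:amari}
\dd U_t=[-\alpha U_t+KF(U_t)]\,\dd t+\eps B\,\dd W_t,\qquad U_0=u_0,\qquad t\in[0,T],
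\end{equation}
in $H=L^2(\Bcal)$, where the compact set $\Bcal\subset\R^d$ represents the cortex. The activity $U$ decays at rate $\alpha>0$. It is converted into a firing rate $F(u)=f\circ u$ by a gain function $f$, and is fed back through a coupling operator $K$. The Wiener process $BW$ is correlated in space and enters with intensity $\eps\ge0$. The deterministic model goes back to Amari~\cite{Amari}. For the solution theory with noise, see Kuehn and Riedler~\cite{KR} and Faugeras and Inglis~\cite{FI}.

Let $f$ be Lipschitz and let $K$ be symmetric and nonnegative definite. Kuehn and T\"olle~\cite{KT} discovered that the drift of \eqref{eq:amari} is then a gradient in the nonlocal Hilbert space $H_{-1}=K^{1/2}(H)$. Their main result says that, if $u_0\in H_{-1}$ and $B$ is Hilbert--Schmidt into $H_{-1}$, then the solution stays in $H_{-1}$, obeys a moment bound there, and solves the corresponding stochastic gradient equation \cite[Theorem~2.12, with Lemma~2.5, Proposition~2.9 and Corollary~2.10]{KT}.

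The substantial part is the invariance of $H_{-1}$, of which we know two proofs. The one in \cite{KT} estimates Galerkin approximations by It\^o's formula and the Burkholder--Davis--Gundy inequality, extracts a weak$^*$ limit, and identifies it by a convergence theorem from \cite{KR}. A shorter one, and the closest to ours, is due to Otsetova and T\"olle \cite[Subsections~2.3 and~4.1]{OT}, whose setting includes multiplicative noise and certain nonsymmetric kernels. They note that the coefficients are Lipschitz in the nonlocal space, construct a second solution there by the existence theorem \cite[Theorem~7.5]{DPZ}, and identify it with $U$ by uniqueness in $H$. Their estimates then rely on It\^o's formula and stopping times. Thus both proofs build a process in $H_{-1}$ and show afterwards that it equals $U$.

We observe that nothing has to be built. The coupling term and the noise lie in $H_{-1}$ whatever $U$ is, so that \emph{modulo $H_{-1}$ the equation is $\dot u=-\alpha u$}. Explicitly, with $Z=\eps BW$, every solution satisfies
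\begin{equation}\label{eq:voc}
U_t=\e^{-\alpha t}u_0+Z_t+\int_0^t\e^{-\alpha(t-s)}\bigl[KF(U_s)-\alpha Z_s\bigr]\,\dd s,
\end{equation}
and each term on the right is a continuous path in $H_{-1}$. This proves invariance and path continuity at once. Taking norms in the same formula gives the moment bound, by the inequalities of Gronwall and Doob. Since uniqueness plays no role, the invariance argument also works for discontinuous gain functions of linear growth, where uniqueness can fail.

The ingredients are not new. The space and the energy are those of \cite{KT}, and the boundedness of $K\colon H\to H_{-1}$ also underlies the Lipschitz estimate in \cite{OT}. Formula \eqref{eq:voc} is the usual mild formulation \cite{DPZ,FI,KR}, written without a stochastic integral by subtracting the noise, a device used in \cite[Subsection~2.4]{KT}. Our contribution is to show that this formula alone replaces the constructions above.

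\subsection*{Structure of the paper}
Section~\ref{sec:model} contains the setting and the whole proof. We compute the gradient in Subsection~\ref{sub:grad}, state the theorem in Subsection~\ref{sub:flow}, prove it in Subsection~\ref{sub:proof}, and record the resulting regularity in Subsection~\ref{sub:reg}. Section~\ref{sec:more} draws two further conclusions from \eqref{eq:voc}, and Section~\ref{sec:summary} discusses the scope of the result. Appendix~\ref{app} recalls the one fact about the noise that the proof needs.

\section{The stochastic Amari model}\label{sec:model}

We write $L_2(H,X)$ for the Hilbert--Schmidt operators from $H$ into a separable Hilbert space $X$. Throughout, $W$ is a cylindrical Wiener process on $H$ with respect to a normal filtration, and $T>0$ is fixed.

\begin{assumption}\label{a:f}
The function $f\colon\R\to\R$ is Lipschitz with constant $\ell$.
\end{assumption}

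As $\Bcal$ has finite measure, $F$ then maps $H$ to $H$ and is Lipschitz with constant $\ell$.

\begin{assumption}\label{a:K}
The operator $K\colon H\to H$ is linear, bounded and symmetric, and $(Kg,g)_H\ge0$ for all $g\in H$.
\end{assumption}

This covers the operators $Kg(x)=\int_\Bcal J(x-y)g(y)\,\dd y$ of \cite{KT}, whose kernels are continuous, symmetric and nonnegative definite on $\Bcal\times\Bcal$. Indeed, partition $\Bcal$ into finitely many small Borel sets $A_i\ni x_i$ and put $c_i=\int_{A_i}g$. By uniform continuity, $(Kg,g)_H$ is a limit of the nonnegative sums $\sum_{i,j}c_ic_jJ(x_i-x_j)$.

\begin{assumption}\label{a:B}
The operator $B$ belongs to $L_2(H,H)$.
\end{assumption}

\begin{defn}\label{def:H}
A \emph{solution to \eqref{eq:amari}} is an adapted process $U\in L^2(\Omega\times[0,T];H)$ with continuous paths in $H$ such that, almost surely,
\begin{equation}\label{eq:int}
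U_t=u_0+\int_0^t[-\alpha U_s+KF(U_s)]\,\dd s+\eps BW_t\qquad\text{for all }t\in[0,T].
\end{equation}
\end{defn}

In \cite[Definition~2.1]{KT}, identity \eqref{eq:int} is tested against vectors of $H$, and continuity is not required. This gives the same notion up to modification: countably many test vectors suffice, and the right-hand side of \eqref{eq:int} is a continuous version of $U$. Under Assumptions \ref{a:f}--\ref{a:B}, each $u_0\in H$ gives rise to exactly one solution \cite[Chapter~7]{DPZ}. This classical fact is the starting point of \cite{KT}. Our proofs apply to any given solution and do not use it.

\subsection{The nonlocal space and the gradient}\label{sub:grad}

Let $R=K^{1/2}$ be the symmetric nonnegative square root of $K$, and let $S=(\ker R)^\perp$. Then $R(H)\subset S$, and $R$ maps $S$ bijectively onto $R(H)$. We set
\[
H_{-1}:=R(H),\qquad (Rx,Ry)_{-1}:=(x,y)_H\quad\text{for }x,y\in S.
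\]
This is a separable Hilbert space, being an isometric copy of $S$. Its norm is the nonlocal norm $\|K^{-1/2}\cdot\|_H$ of \cite{KT}.\footnote{In \cite{KT} the underlying set is written as $S$. It has to be read as the part of $S$ on which the norm is finite, which is $R(H)$; see \cite[Subsection~2.2]{OT}.} Put $\kappa:=\|R\|_{L(H)}$ and $L:=\kappa^2\ell$. The following lemma is the familiar reproducing property, cf.~\cite{Aronszajn}.

\begin{lem}\label{lem:K}
Let Assumption \ref{a:K} hold, and let $g\in H$ and $h\in H_{-1}$. Then $Kg\in H_{-1}$, and
\[
\|h\|_H\le\kappa\|h\|_{-1},\qquad \|Kg\|_{-1}\le\kappa\|g\|_H,\qquad (Kg,h)_{-1}=(g,h)_H.
\]
\end{lem}

\begin{proof}
Write $h=Rx$ with $x\in S$, and $Kg=R(Rg)$ with $Rg\in S$. Then $\|h\|_{-1}=\|x\|_H$ and $\|Kg\|_{-1}=\|Rg\|_H$, which gives both inequalities. Moreover, $(Kg,h)_{-1}=(Rg,x)_H=(g,Rx)_H$.
\end{proof}

With $\varphi$ a primitive of $f$, the energy introduced in \cite{KT} is
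\[
\Theta(u):=\frac\alpha2\|u\|_{-1}^2-\int_\Bcal\varphi(u(x))\,\dd x,\qquad u\in H_{-1}.
\]

\begin{lem}\label{lem:grad}
Under Assumptions \ref{a:f} and \ref{a:K}, the functional $\Theta$ is finite and Fr\'echet differentiable on $H_{-1}$, with gradient $\nabla\Theta(u)=\alpha u-KF(u)$.
\end{lem}

\begin{proof}
For real $r,s$ we have $|\varphi(r+s)-\varphi(r)-f(r)s|\le\ell s^2/2$. The case $r=0$ shows that $\Theta$ is finite. Now take $r=u(x)$ and $s=h(x)$ with $u,h\in H_{-1}$, and integrate over $\Bcal$. By Lemma~\ref{lem:K} with $g=F(u)$,
\[
\bigl|\Theta(u+h)-\Theta(u)-(\alpha u-KF(u),h)_{-1}\bigr|\le\frac{\alpha+L}{2}\|h\|_{-1}^2.\qedhere
\]
\end{proof}

\subsection{The gradient flow}\label{sub:flow}

We compare \eqref{eq:amari} with the equation
\begin{equation}\label{eq:gf}
\dd V_t=-\nabla\Theta(V_t)\,\dd t+\eps B\,\dd W_t,\qquad V_0=u_0\in H_{-1}.
\end{equation}
Of the two conditions in \cite[Assumption~4]{KT}, we need only the first.

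\begin{assumption}\label{a:noise}
The operator $B$ belongs to $L_2(H,H_{-1})$. We denote its norm in this space by $b$.
\end{assumption}

Then $BW$ is a continuous adapted process in $H_{-1}$, and Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\sup_{t\le T}\|BW_t\|_{-1}^2\le4Tb^2;
\end{equation}
see Appendix~\ref{app}.

\begin{defn}\label{def:V}
A \emph{solution to \eqref{eq:gf}} is an adapted process $V\in L^2(\Omega\times[0,T];H_{-1})$ with continuous paths in $H_{-1}$ such that, almost surely,
\begin{equation}\label{eq:intV}
V_t=u_0-\int_0^t\nabla\Theta(V_s)\,\dd s+\eps BW_t\qquad\text{in $H_{-1}$, for all }t\in[0,T].
\end{equation}
\end{defn}

For the same reason as before, this agrees up to modification with the tested form in \cite[Definition~2.7]{KT}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:f}--\ref{a:noise} hold, let $u_0\in H_{-1}$, and put $a:=\|KF(0)\|_{-1}$.
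\begin{enumerate}
\item[(i)] Every solution $U$ to \eqref{eq:amari} has its paths in $C([0,T];H_{-1})$ almost surely.
\item[(ii)] It belongs to $L^2(\Omega\times[0,T];H_{-1})$ and satisfies
\begin{equation}\label{eq:bound}
\E\sup_{t\le T}\|U_t\|_{-1}^2\le3\e^{2LT}\bigl(\|u_0\|_{-1}^2+16\,\eps^2Tb^2+a^2T^2\bigr).
\end{equation}
\item[(iii)] A process is a solution to \eqref{eq:amari} if and only if it is a solution to \eqref{eq:gf}.
\end{enumerate}
\end{thm}

\subsection{Variation of constants and invariance of $H_{-1}$}\label{sub:proof}

All time integrals in the proof are Riemann integrals of continuous paths. By Lemma~\ref{lem:K}, convergence in $H_{-1}$ implies convergence in $H$. Hence a continuous path in $H_{-1}$ has the same integral in both spaces.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Z=\eps BW$. Discarding a null set, fix $\omega$ such that \eqref{eq:int} holds and $Z$ is continuous in $H_{-1}$.

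(i) By \eqref{eq:int}, the path $Y=U-Z$ is continuously differentiable in $H$, with
\[
Y'+\alpha Y=KF(U)-\alpha Z,\qquad Y_0=u_0.
\]
Multiplying by $\e^{\alpha t}$ and integrating, we obtain \eqref{eq:voc}. The path $F(U)$ is continuous in $H$, so $KF(U)$ is continuous in $H_{-1}$ by Lemma~\ref{lem:K}. Therefore the right-hand side of \eqref{eq:voc}, and with it $U$, is a continuous adapted process in $H_{-1}$.

(ii) By Lemma~\ref{lem:K}, we have for $u\in H_{-1}$
\begin{equation}\label{eq:growth}
\|KF(u)\|_{-1}\le a+\kappa\ell\|u\|_H\le a+L\|u\|_{-1}.
\end{equation}
Let $M=\sup_{t\le T}\|Z_t\|_{-1}$. Taking norms in \eqref{eq:voc} and using $\alpha\int_0^t\e^{-\alpha(t-s)}\,\dd s\le1$, we get
\[
\|U_t\|_{-1}\le\|u_0\|_{-1}+2M+aT+L\int_0^t\|U_s\|_{-1}\,\dd s.
\]
The left-hand side is continuous in $t$ by (i), so Gronwall's lemma yields
\[
\sup_{t\le T}\|U_t\|_{-1}\le\e^{LT}\bigl(\|u_0\|_{-1}+2M+aT\bigr).
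\]
Now square, take expectations and apply \eqref{eq:doob}.

(iii) If $U$ solves \eqref{eq:amari}, then the integrand in \eqref{eq:int} is continuous in $H_{-1}$ by (i), and it equals $-\nabla\Theta(U_s)$ by Lemma~\ref{lem:grad}. So \eqref{eq:int} is \eqref{eq:intV}, and (ii) supplies the integrability. Conversely, a solution to \eqref{eq:gf} is continuous, adapted and square integrable in $H$, and \eqref{eq:intV} read in $H$ is \eqref{eq:int}.
\end{proof}

The proof is unchanged for an $\mathcal F_0$-measurable $u_0\in L^2(\Omega;H_{-1})$, with $\E\|u_0\|_{-1}^2$ in \eqref{eq:bound}.

\begin{rem}\label{rem:constant}
The estimate in \cite[Theorem~2.12]{KT} is stated in the form
\begin{equation}\label{eq:KT}
\E\sup_{t\le T}\|U_t\|_{-1}^2\le C\|u_0\|_{-1}^2+\eps^2C.
\end{equation}
Inequality \eqref{eq:bound} gives this in every case in which it is true. If $a=0$, take $C=3\e^{2LT}(1+16Tb^2)$. If $a>0$ and $(u_0,\eps)\ne(0,0)$, add $3\e^{2LT}a^2T^2/(\|u_0\|_{-1}^2+\eps^2)$ to this constant.

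In the remaining case $a>0$, $u_0=0$, $\eps=0$, estimate \eqref{eq:KT} is false. It would force $U\equiv0$, and then \eqref{eq:int} would give $KF(0)=0$. Nor can $C$ be independent of $\eps>0$ when $a>0$ and $u_0=0$. Otherwise $U\to0$ in $L^2(\Omega;C([0,T];H))$ as $\eps\to0$, and \eqref{eq:int} gives the same contradiction in the limit. The case $a>0$ does occur in the setting of \cite{KT}: for $\Bcal=[0,1]$ and $J\equiv1$, the function $KF(0)$ is the constant $f(0)$, which is assumed positive there. So the last term in \eqref{eq:bound} cannot be omitted.
\end{rem}

\subsection{Pathwise regularity}\label{sub:reg}

\begin{cor}\label{cor:reg}
Let Assumptions \ref{a:f}--\ref{a:noise} hold, and let $U,\tilde U$ solve \eqref{eq:amari} with the same noise and with initial data $u_0,\tilde u_0\in H_{-1}$. Then, almost surely, $U-\eps BW\in C^1([0,T];H_{-1})$ and
\[
\|U_t-\tilde U_t\|_{-1}\le\e^{(L-\alpha)t}\|u_0-\tilde u_0\|_{-1}\qquad\text{for all }t\in[0,T].
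\]
\end{cor}

\begin{proof}
The first claim holds because the integrand in \eqref{eq:intV} is continuous in $H_{-1}$. For the second, let $D(t)=\e^{\alpha t}\|U_t-\tilde U_t\|_{-1}$. Subtracting the two instances of \eqref{eq:voc} and using Lemma~\ref{lem:K} gives $D(t)\le D(0)+L\int_0^tD(s)\,\dd s$. Gronwall's lemma completes the proof.
\end{proof}

In \cite[Proposition~2.13]{KT}, weak continuity and strong right-continuity of the solution in $H_{-1}$ are obtained for those $\omega$ for which $BW(\omega)$ is c\`adl\`ag in $H_{-1}$. Such a noise path has no jumps, as it is continuous in $H$. Our proof of (i) therefore applies to it and gives strong continuity.

\section{Rough gain functions and necessity of the hypotheses}\label{sec:more}

The results of this section are not needed for Theorem~\ref{thm:main}. The first shows that the invariance does not depend on well-posedness.

\begin{prop}\label{prop:rough}
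Let Assumptions \ref{a:K}--\ref{a:noise} hold, let $u_0\in H_{-1}$, and let $f$ be a Borel function with $|f(r)|\le c(1+|r|)$ for all $r$. Then every solution to \eqref{eq:amari} satisfies parts (i) and (ii) of Theorem~\ref{thm:main}, with $a=\kappa c|\Bcal|^{1/2}$ and $L=\kappa^2c$.
\end{prop}

\begin{proof}
The map $F\colon H\to H$ is Borel. This is clear for bounded Lipschitz $f$, and follows in general by the monotone class theorem and truncation. Also, $\|F(u)\|_H\le c(|\Bcal|^{1/2}+\|u\|_H)$. Hence $Y=U-Z$ is absolutely continuous in $H$, its differential equation holds almost everywhere, and \eqref{eq:voc} follows with a Bochner integral. By Lemma~\ref{lem:K}, the path $KF(U)$ is bounded and measurable in $H_{-1}$. The integral in \eqref{eq:voc} is thus again continuous in $H_{-1}$, which proves (i). The proof of (ii) uses $f$ only through the bound $\|KF(u)\|_{-1}\le a+L\|u\|_{-1}$ in \eqref{eq:growth}, and this holds with the new constants.
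\end{proof}

\begin{ex}
The proposition applies to the Heaviside function $f=1_{(0,\infty)}$, which is outside the setting of \cite{KT} and \cite{OT}. Here uniqueness can fail. For $\Bcal=[0,1]$, $J\equiv1$, $\eps=0$ and $u_0=0$, both $U_t=0$ and $U_t=(1-\e^{-\alpha t})/\alpha$ are solutions. We make no claim about existence for discontinuous $f$; on that question, see Kr\"uger and Stannat~\cite{KS}.
\end{ex}

Read in the other direction, \eqref{eq:voc} shows that the conditions on $u_0$ and $B$ cannot be relaxed.

\begin{prop}\label{prop:nec}
Let Assumptions \ref{a:f}--\ref{a:B} hold, let $\eps>0$, and let $U$ solve \eqref{eq:amari} with deterministic $u_0\in H$. If $U_t\in L^2(\Omega;H_{-1})$ for one $t\in(0,T]$, then $u_0\in H_{-1}$ and Assumption~\ref{a:noise} holds.
\end{prop}

\begin{proof}
Formula \eqref{eq:voc} still holds in $H$, and its part containing $KF(U)$ lies in $L^2(\Omega;H_{-1})$ by Lemma~\ref{lem:K}. Hence so does the remaining part
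\[
G:=\e^{-\alpha t}u_0+Z_t-\alpha\int_0^t\e^{-\alpha(t-s)}Z_s\,\dd s.
\]
It follows that $\e^{-\alpha t}u_0=\E G\in H_{-1}$. In the notation of Appendix~\ref{app}, we have $\E[\beta^k_tZ_s]=\eps sBv_k$ for $s\le t$, and therefore
\[
\frac{\eps(1-\e^{-\alpha t})}{\alpha}\,Bv_k=\E[\beta_t^kG]\in H_{-1}.
\]
The variables $t^{-1/2}\beta^k_t$ are orthonormal, so Bessel's inequality gives $\sum_k\|\E[\beta^k_tG]\|_{-1}^2\le t\,\E\|G\|_{-1}^2$. Thus $\sum_k\|Bv_k\|_{-1}^2<\infty$.
\end{proof}

\section{Summary \& Discussion}\label{sec:summary}

Two features of the Amari model make $H_{-1}$ invariant: the coupling maps all of $H$ into $H_{-1}$, and the decay is a multiple of the identity. For additive noise in $H_{-1}$, formula \eqref{eq:voc} turns these into a proof. The gradient structure is then the identity $(Kg,h)_{-1}=(g,h)_H$. We have not treated multiplicative noise, for which we refer to \cite{OT}.

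We also do not reprove the application to invariant measures in \cite[Section~3]{KT}, which is stated for $B=K$ and needs a correction in the version that we cite. Indeed, for $f\equiv1$, $B=K$ and $\eps>0$, the solution is an Ornstein--Uhlenbeck process whose invariant law has covariance $\frac{\eps^2}{2\alpha}K^2$. The Gibbs measure proposed there is in this case Gaussian with covariance a multiple of $K$. The two differ as soon as $K$ has two distinct positive eigenvalues. This has no bearing on Theorem~\ref{thm:main}. Ergodicity for a sufficiently large decay rate is proved in \cite{OT}.

\appendix

\section{The Wiener process in the nonlocal space}\label{app}

We recall a standard construction, cf.~\cite[Chapter~4]{DPZ}. Let $\{v_k\}$ be an orthonormal basis of $H$, and let $\beta^k$ be the coordinates of $W$ in this basis, which are independent real Brownian motions. Let $X$ be a separable Hilbert space and $B\in L_2(H,X)$. The norm of a martingale is a submartingale, so Doob's $L^2$ inequality gives
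\[
\E\sup_{t\le T}\Bigl\|\sum_{k=m}^n\beta^k_tBv_k\Bigr\|_X^2\le4\,\E\Bigl\|\sum_{k=m}^n\beta^k_TBv_k\Bigr\|_X^2=4T\sum_{k=m}^n\|Bv_k\|_X^2 .
\]
Hence the series $BW_t=\sum_k\beta^k_tBv_k$ converges in $L^2(\Omega;C([0,T];X))$ to an adapted process, and $\E\sup_{t\le T}\|BW_t\|_X^2\le4T\|B\|_{L_2(H,X)}^2$. Under Assumption~\ref{a:noise} this applies to both $X=H$ and $X=H_{-1}$. The two limits agree because $H_{-1}$ embeds continuously into $H$. This proves \eqref{eq:doob}.

\begin{thebibliography}{9}

\bibitem{Amari}
S.~Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, \emph{Biol. Cybernet.} \textbf{27} (1977), 77--87.

\bibitem{Aronszajn}
N.~Aronszajn, Theory of reproducing kernels, \emph{Trans. Amer. Math. Soc.} \textbf{68} (1950), 337--404.

\bibitem{DPZ}
G.~Da~Prato and J.~Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

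\bibitem{FI}
O.~Faugeras and J.~Inglis, Stochastic neural field equations: a rigorous footing, \emph{J. Math. Biol.} \textbf{71} (2015), 259--300.

\bibitem{KS}
J.~Kr\"uger and W.~Stannat, Well-posedness of the stochastic neural field equation with discontinuous firing rate, \emph{J. Evol. Equ.} \textbf{18} (2018).

\bibitem{KR}
C.~Kuehn and M.~G.~Riedler, Large deviations for nonlocal stochastic neural fields, \emph{J. Math. Neurosci.} \textbf{4} (2014), Art.~1.

\bibitem{KT}
C.~Kuehn and J.~M.~T\"olle, A gradient flow formulation for the stochastic Amari neural field model, \emph{J. Math. Biol.} \textbf{79} (2019), 1227--1252. Statements and numbering are cited from arXiv:1807.02575, version dated November 27, 2018.

\bibitem{OT}
A.-M.~Otsetova and J.~M.~T\"olle, Ergodicity for stochastic neural field equations, \emph{Appl. Math. Optim.} (2026), doi:10.1007/s00245-026-10537-6. Cited from arXiv:2505.14012, version dated October 22, 2026.

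\end{thebibliography}

\end{document}
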